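# Optimal Exponents for Computing Descriptive Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern is descriptive of a finite set $S$ of words, within a given class of patterns, if its language is inclusion-minimal among the languages of that class that contain $S$. Let $n$ be the total length of $S$ and $m$ the length of its shortest word. Fernau, Manea, Mercaş and Schmid compute descriptive patterns in $O(m^2n^{2k})$ time, both for patterns with at most $k$ repeated variables and for patterns with scope coincidence degree at most $k$. For every fixed $k\ge 2$, we improve the first bound to $O(m^3n^k\log^{k+1}n)$ and the second to $O(m^2n^{2k-1}\log n)$. Under the Strong Exponential Time Hypothesis, the exponents $k$ and $2k-1$ are both optimal, even for samples of two words and with any polynomial dependence on $m$. The same exponents are optimal for the two membership problems.

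## 1 Introduction

A pattern, in the sense of Angluin [1], is a word over constants and variables. Its language consists of the words obtained by substituting nonempty words for the variables. For instance, $x_1\mathtt{a}x_2x_1$ generates $\mathtt{baab}$ by $(x_1\to\mathtt b,\ x_2\to\mathtt a)$ and $\mathtt{abacab}$ by $(x_1\to\mathtt{ab},\ x_2\to\mathtt c)$. A *descriptive* pattern for a finite sample generates the sample and has a language that is minimal with this property. Such patterns summarise the common structure of the sample, and they are the standard hypotheses in the inference of pattern languages from positive data [2].

Membership in a pattern language is NP-complete [1], so efficient algorithms concentrate on subclasses. Shinohara [18] computed descriptive regular and non-cross patterns by a sequence of membership tests. Fernau, Manea, Mercaş and Schmid [4, 5] turned this into a meta-theorem: for efficiently recognisable classes with a suitable closure property, descriptive patterns are computable in polynomial time exactly when membership is decidable in polynomial time.

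Their main algorithmic results concern two hierarchies: patterns with at most $k$ repeated variables, and patterns whose scope coincidence degree [17] is at most $k$. For both, they give the bound $O(m^2n^{2k})$ [4, Theorems 9 and 14]. To our knowledge, the exponent $2k$ has not been improved for any $k\ge2$, even for membership (see [6] and the survey [14]). The known W[1]-hardness results [7] indicate that the exponent must grow with $k$, but do not determine it.

In this paper, we determine both exponents under the Strong Exponential Time Hypothesis (SETH). The table lists the results for fixed $k\ge2$. For descriptive patterns, $n$ is the total length of the sample and $m$ the length of its shortest word. For membership, they are the lengths of the word and of the pattern.

| | at most $k$ repeated variables | scope coincidence degree at most $k$ |
|---|---|---|
| descriptive patterns [4] | $O(m^2n^{2k})$ | $O(m^2n^{2k})$ |
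| descriptive patterns, this paper | $O(m^3n^k\log^{k+1}n)$ | $O(m^2n^{2k-1}\log n)$ |
| membership [4, 6] | $O(n^{2k})$ | $O(mn^{2k})$ |
| membership, this paper | $O(mn^k\log^{k+1}n)$ | $O(mn^{2k-1}\log n)$ |
| impossible under SETH, both problems | $m^{O(1)}n^{k-\epsilon}$ | $m^{O(1)}n^{2k-1-\epsilon}$ |

Since $m\le n$, the new bounds are asymptotically smaller over the whole range of $m$. The exponent $2k$ arises from guessing both ends of each variable. For $k$ repeated variables we show that one well-chosen starting position and an approximate period per variable suffice. If the variables are processed by increasing period, only constantly many lengths then remain for each. For bounded scope coincidence degree, our lower bound rules out a comparable saving.

Some ingredients have precedents. Our Lemma 6 is a variant of the periodicity analysis for non-cross and one-variable patterns in [6, 11]. Right-maximal repeats, which enter one case of Theorem 4, were used for matching with backreferences by Nogami and Terauchi [16]. Orthogonal vectors were used for approximate matching of patterns with variables in [9]. Kumabe and Uezato [12] give SETH-based bounds for regular expressions with backreferences, a model that also has union and star.

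Section 3 contains the lower bounds and Section 4 the algorithms. Section 5 records the consequences for inductive inference.

## 2 Preliminaries

Let $\Sigma$ be an alphabet with at least two letters, and $X$ an infinite set of variables. The $i$th symbol of a word $w$ is $w[i]$. The *positions* of $w$ are the boundaries $0,\dots,|w|$, and $w[a:b]=w[a+1]\cdots w[b]$. A word $v$ *occurs at* $a$ if $w[a:a+|v|]=v$. The smallest period of a nonempty word $v$ is $\operatorname{per}(v)$.

A *pattern* is a word $\alpha\in(\Sigma\cup X)^+$. A *substitution* is a nonerasing morphism that fixes $\Sigma$, and $L(\alpha)$ is the set of words over $\Sigma$ that are images of $\alpha$ under substitutions. A variable is *repeated* if it occurs at least twice in $\alpha$, and *free* if it occurs once. In displayed patterns, each $*$ denotes a new free variable.

The *scope* of a variable is the interval from its first to its last occurrence. The *scope coincidence degree* of $\alpha$ is the largest number of scopes with a common point. We write $\mathrm{PAT}^{\mathrm r}_{\mathrm{var}\le k}$ for the patterns with at most $k$ repeated variables and $\mathrm{PAT}_{\mathrm{scd}\le k}$ for those with scope coincidence degree at most $k$. For example, $xyxzyz$ has three repeated variables and scope coincidence degree $2$.

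As in [4], we use a RAM with logarithmic word size, and the alphabet is an integer alphabet that is part of the input. Throughout, $k\ge2$ is fixed, and hidden constants may depend on it.

### 2.1 Preliminary Results

**Lemma 1 (Angluin [1]).** *If a substitution maps $\beta$ to $\alpha$, then $L(\alpha)\subseteq L(\beta)$. The converse holds when $|\alpha|=|\beta|$. Two patterns have the same language if and only if they are equal up to renaming variables.*

We need four standard facts on periods. The first is immediate, the next two follow from the theorem of Fine and Wilf [8], and the last is from [3].

- **(P1)** Distinct occurrences of $v$ are at least $\operatorname{per}(v)$ apart. Every nonempty factor $u$ of $v$ satisfies $\operatorname{per}(u)\le\operatorname{per}(v)$.
- **(P2)** If $\operatorname{per}(v)=p$, then every factor of $v$ of length at least $2p$ has smallest period $p$. Every period of $v$ that is at most $|v|/2$ is a multiple of $p$.
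- **(P3)** If $\operatorname{per}(v)=p$, then the occurrences in $v$ of any word of length $p$ are congruent modulo $p$.
- **(P4)** A word $w$ of length $n$ has $O(n\log n)$ pairs $(b,p)$ with $\operatorname{per}(w[b-2p:b])=p$.

In the problem $r$-OV, we are given sets $A_1,\dots,A_r$ of $N$ vectors each from $\{0,1\}^d$. The question is whether there are *orthogonal* vectors $v_j\in A_j$, meaning that in every coordinate at least one of them is $0$.

**Theorem 1 (Williams [20]; see [19]).** *Let $r\ge2$ and $\epsilon>0$. Under SETH, $r$-OV cannot be solved in $d^{O(1)}N^{r-\epsilon}$ time.*

### 2.2 Descriptive Patterns

A *sample* is a finite nonempty set $S\subseteq\Sigma^+$. For a class $\Pi$ of patterns, $\alpha\in\Pi$ is *$\Pi$-descriptive* of $S$ if $S\subseteq L(\alpha)$ and no $\beta\in\Pi$ satisfies $S\subseteq L(\beta)\subsetneq L(\alpha)$.

In this subsection, $\Pi$ is one of our two classes. The next two lemmas are the two directions of the meta-theorem of [4, 5]. We include their short proofs for completeness.

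Shinohara's algorithm takes a shortest word $w_0\in S$, of length $m$, and builds prefixes $\pi_0=\varepsilon,\pi_1,\dots,\pi_m$. In step $i$ it tries as $\sigma$ the letter $w_0[i]$ and each variable of $\pi_{i-1}$, and tests whether
$$\pi_{i-1}\,\sigma\,x_{i+1}\cdots x_m$$
belongs to $\Pi$ and generates all of $S$. It sets $\pi_i=\pi_{i-1}\sigma$ for the first successful $\sigma$, and $\pi_i=\pi_{i-1}x_i$ if there is none. Altogether it makes $O(m^2)$ tests.

**Lemma 2 ([5, 18]).** *The pattern $\alpha=\pi_m$ is $\Pi$-descriptive of $S$.*

*Proof.* By induction, every $\pi_ix_{i+1}\cdots x_m$ lies in $\Pi$ and generates $S$. Suppose that $\beta\in\Pi$ and $S\subseteq L(\beta)\subsetneq L(\alpha)$. Then $|\beta|=m$, so a symbol-to-symbol substitution maps $\alpha$ to $\beta$. Name each variable of $\beta$ after its first occurrence, and let $i$ be least with $\alpha[i]\ne\beta[i]$. Then $\alpha[i]=x_i$, while $\beta[i]$ is $w_0[i]$ or a variable of $\pi_{i-1}$. Both classes are closed under replacing a suffix by new free variables. Hence $\sigma=\beta[i]$ passes the test in step $i$, a contradiction. □

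**Lemma 3 ([4]).** *Let $\alpha\in\Pi$ and $w\in\Sigma^+$. Let $\hat\alpha$ arise from $\alpha$ by turning its variables into distinct new letters, and let $\gamma$ be $\Pi$-descriptive of $\{\hat\alpha,w\}$. Then $w\in L(\alpha)$ if and only if $\gamma$ equals $\alpha$ up to renaming.*

*Proof.* The *if* direction is clear. Since $\gamma$ generates $w$, it contains no new letter. Since it also generates $\hat\alpha$, a substitution maps it to $\alpha$, so $L(\alpha)\subseteq L(\gamma)$. If $w\in L(\alpha)$, minimality forces equality, and Lemma 1 applies. □

## 3 The Fine-Grained Complexity of Computing Descriptive Patterns

The sample in Lemma 3 has total length $|\alpha|+|w|$ and contains a word of length $|\alpha|$. It therefore suffices to prove our lower bounds for membership. In both reductions, each vector of each set $A_j$ serves as a letter of its own.

**Theorem 2.** *Let $\epsilon>0$. Under SETH, neither membership for $\mathrm{PAT}^{\mathrm r}_{\mathrm{var}\le k}$ nor the computation of a $\mathrm{PAT}^{\mathrm r}_{\mathrm{var}\le k}$-descriptive pattern for two words is possible in $m^{O(1)}n^{k-\epsilon}$ time.*

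*Proof.* Given an instance of $k$-OV, put
$$F_j=\prod_{v\in A_j}\mathtt o\,\mathtt a_j\,v,\qquad Z_{j,t}=\prod_{v\in A_j,\ v[t]=0}\mathtt o\,\mathtt a_j\,v,\qquad T_t=\Big(\prod_{j=1}^{k-1}Z_{j,t}F_{j+1}F_j\Big)Z_{k,t}.$$
We call $Z_{j,t}F_{j+1}F_j$ the $j$th *slot* of $T_t$, and $Z_{k,t}$ its $k$th slot.

*Claim 1.* For $v_j\in A_j$, the word $v_1\cdots v_k$ is a subsequence of $T_t$ if and only if $v_g[t]=0$ for some $g$.

*Proof (Claim 1).* If $v_g[t]=0$, take $v_g$ from $Z_{g,t}$. Take every other $v_j$ from $F_j$, in slot $j$ if $j<g$ and in slot $j-1$ if $j>g$. Conversely, suppose that all $v_j[t]$ are $1$. By induction on $j<k$, the letter $v_j$ must be taken from the final part $F_j$ of slot $j$. No occurrence of $v_k$ remains. (Claim 1) □

Now let
$$w=\prod_{t=1}^d T_t\,\mathtt o\,\#,\qquad \alpha=\prod_{t=1}^d\big(*\,\mathtt a_1y_1*\mathtt a_2y_2\cdots *\mathtt a_ky_k*\#\big).$$
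Orthogonal vectors yield a match with $y_j\to v_j$, where the letters $\mathtt o$ keep the free variables nonempty. Conversely, suppose that $h(\alpha)=w$. Both words contain exactly $d$ letters $\#$, so these correspond. The first letter of $h(y_j)$ follows $\mathtt a_j$ and is therefore some $v_j\in A_j$. By Claim 1, these vectors are orthogonal. As $|w|=O(Nd)$ and $|\alpha|=O(d)$, Theorem 1 completes the proof. □

The next reduction keeps $2k-1$ vectors in memory. Each of $k-1$ variables stores two of them, one at each end, and the current position in the word stores the last. One further variable at a time is used to exchange and inspect the vectors.

**Theorem 3.** *Let $\epsilon>0$. Under SETH, neither membership for $\mathrm{PAT}_{\mathrm{scd}\le k}$ nor the computation of a $\mathrm{PAT}_{\mathrm{scd}\le k}$-descriptive pattern for two words is possible in $m^{O(1)}n^{2k-1-\epsilon}$ time.*

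*Proof.* We reduce from $r$-OV with $r=2k-1$. Put $\beta(0)=\mathtt{oo}$ and $\beta(1)=\varepsilon$. The *code* of $v\in A_j$ is
$$v\ \mathtt b_{j,0}\prod_{t=1}^d\mathtt a_{j,t}\,\beta(v[t])\,\mathtt b_{j,t}.$$
Let $W$ be the concatenation of all codes, in the order $A_1,\dots,A_r$, and let $\lambda=|W|$. With $K=6k-3$ and $P=K+1$, define
$$E_t=\mathtt e_tW\mathtt e_tW\mathtt e_t,\qquad w=W^{P+k}\,E_0\,W^K E_1\cdots W^KE_d\;W^{P+k}.$$

For $1\le t\le d$, $1\le j\le r$ and $1\le g\le k-1$, define
$$\begin{aligned}
R_{j,t}&=\mathtt a_{j,t}\,uu\,\mathtt b_{j,t},\\
M_{g,t}&=y\;x_{g,t-1}\;R_{2g+1,t}\;y'\;y\;R_{2g,t}\;x_{g,t}\;y',\\
\Phi_t&=R_{1,t}\;ff\;M_{1,t}\cdots M_{k-1,t}.
\end{aligned}$$
Each $R_{j,t}$ has its own variable $u$, each $M_{g,t}$ its own $y,y'$, and each $\Phi_t$ its own $f$. With further variables $s,s',c_0,\dots,c_d$, the pattern is
$$\alpha=\Big(\prod_{g=1}^{k-1}*\,\mathtt b_{2g,0}\,x_{g,0}\,\mathtt a_{2g+1,1}\Big)*\mathtt b_{1,0}\;s^P\;c_0^3\,\Phi_1\,c_1^3\cdots\Phi_d\,c_d^3\;(s')^P\Big(\prod_{g=1}^{k-1}*\,x_{g,d}\Big)*.$$

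A symbol outside all $M_{g,t}$ lies in the scope of at most one $x_{g,t}$ for each $g$, and of at most one other variable. A symbol of $M_{g,t}$ lies in the scope of $k-2$ variables $x_{g',t'}$ with $g'\neq g$, and of at most two others. Hence $\alpha\in\mathrm{PAT}_{\mathrm{scd}\le k}$. Moreover, $|\alpha|=O(d)$ and $|w|=O(Nd^2)$.

The letters $\mathtt e_t$ divide $w$ into *stretches*, each a power of $W$. The *phase* of a position is its distance from the start of its stretch, modulo $\lambda$. For $v\in A_j$, let $\varphi(v,t)$ be the position of $W$ just after $\mathtt b_{j,t}$ in the code of $v$.

*Claim 1.* (a) If a nonempty square $zz$ occurs in a stretch, then $z=\mathtt o$ or $\lambda$ divides $|z|$. (b) If a factor of a stretch leads from phase $\varphi(v,t)$ to phase $\varphi(v',t')$ with $v\ne v'$, then so do all its occurrences.

*Proof (Claim 1).* Each vector letter occurs once in $W$. If $z$ contains one, then $\lambda$ divides $|z|$. Otherwise $zz$ lies within a code, whose only possible square is $\mathtt{oo}$. The factor in (b) contains the letter $v'$, which fixes its phases. (Claim 1) □

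*Claim 2.* Let $h(\alpha)=w$. Then $h(s)^P$ lies in the first stretch and $\lambda$ divides $|h(s)|$. For each $t$, there is a position $\varphi$ of $W$ such that $h(c_t)^3$ leads from $\varphi$ in the copy of $W$ just before $E_t$ to $\varphi$ in the copy just after $E_t$.

*Proof (Claim 2).* Each $\mathtt e_t$ occurs three times and $P>3$. Thus $h(s)^P$ and $h(s')^P$ each lie in a stretch. By Claim 1(a), and since $\mathtt{ooo}$ does not occur, $\lambda$ divides $|h(s)|$ and $|h(s')|$. Only the first and last stretches are long enough for these powers, and neither can hold both, since $k<P$. So the first power lies in the first stretch and the second in the last. In particular, no free variable covers a letter $\mathtt e_t$.

All remaining variables occur twice, except $c_0,\dots,c_d$, which occur three times. Hence each $\mathtt e_t$ occurs exactly once in some $h(c_i)$ and in no other image. No $h(c_i)$ contains two different such letters, because their occurrences do not alternate in $w$. By their order, $h(c_t)$ contains $\mathtt e_t$. Its length is the distance $\lambda+1$ between consecutive occurrences of $\mathtt e_t$. Thus $h(c_t)=W[\varphi:\lambda]\,\mathtt e_t\,W[0:\varphi]$ for some $\varphi$. (Claim 2) □

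Suppose that $h(\alpha)=w$. The constants before $s^P$ select vectors $v_j\in A_j$ for which the following statement holds at $t=0$. We abbreviate $\varphi_j(t)=\varphi(v_j,t)$.

> $(I_t)$ The image of $c_t^3$ starts and ends in phase $\varphi_1(t)$. For every $g$, each occurrence of $h(x_{g,t})$ leads from phase $\varphi_{2g}(t)$ to phase $\varphi_{2g+1}(t)$.

Assume $(I_{t-1})$. By Claim 2, $h(\Phi_t)$ lies in one stretch $W^K$. We follow it from left to right.

Suppose that $h(R_{j,t})$ starts in phase $\varphi_j(t-1)$. By Claim 1(a), either $h(u)=\mathtt o$, which forces $v_j[t]=0$, or $\lambda$ divides $|h(u)|$. In the second case $\mathtt b_{j,t}$ directly follows $\mathtt a_{j,t}$ in the code, so $v_j[t]=1$. In both cases $h(R_{j,t})$ ends in phase $\varphi_j(t)$, and
$$|h(R_{j,t})|\ge\varphi_j(t)-\varphi_j(t-1)+2\lambda\,v_j[t].\tag{1}$$
This applies to $R_{1,t}$. The next letter is not $\mathtt o$, so $h(ff)$ preserves the phase and has length at least $2\lambda$.

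Now suppose that $h(M_{g,t})$ starts in phase $\varphi_1(t)$. By $(I_{t-1})$ and Claim 1(b), its phases are
$$\varphi_1(t)\xrightarrow{\,y\,}\varphi_{2g}(t-1)\xrightarrow{x_{g,t-1}}\varphi_{2g+1}(t-1)\xrightarrow{R_{2g+1,t}}\varphi_{2g+1}(t)\xrightarrow{\,y'\,}\varphi_1(t),$$
$$\varphi_1(t)\xrightarrow{\,y\,}\varphi_{2g}(t-1)\xrightarrow{R_{2g,t}}\varphi_{2g}(t)\xrightarrow{x_{g,t}}\varphi_{2g+1}(t)\xrightarrow{\,y'\,}\varphi_1(t).$$
Indeed, the first occurrences of $y$, $y'$ and $x_{g,t}$ are followed by $x_{g,t-1}$, $y$ and $y'$, respectively, whose starting phases are already known. Each line goes once around $W$ in increasing order, so (1) gives
$$|h(M_{g,t})|\ge2\lambda\,(1+v_{2g}[t]+v_{2g+1}[t]).$$
Applying this for $g=1,\dots,k-1$ and then Claim 2 proves $(I_t)$.

Put $\Delta=\varphi_1(t)-\varphi_1(t-1)$ and $\omega_t=\sum_jv_j[t]$. The phases $\varphi_1(\cdot)$ lie strictly between $0$ and $\lambda$, and $h(\Phi_t)$ leads from the first to the last copy of $W$ in its stretch. Therefore
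$$(K-1)\lambda+\Delta=|h(\Phi_t)|\ge(2k+2\omega_t)\lambda+\Delta .$$
This gives $\omega_t\le2k-2=r-1$ for every $t$, so the vectors are orthogonal.

Conversely, let $v_1,\dots,v_r$ be orthogonal. We choose the following images.

- Each $x_{g,t}$, $y$ and $y'$ receives the shortest factor of $WW$ between the phases prescribed above.
- The variable $u$ of $R_{j,t}$ receives $\mathtt o$ if $v_j[t]=0$, and otherwise the conjugate of $W$ that starts at the current phase.
- The variable $f$ of $\Phi_t$ receives the $(r-\omega_t)$th power of the conjugate at the current phase. It is nonempty by orthogonality.
- The variables $s,s'$ receive the conjugates at their current phases, and $c_t$ receives $W[\varphi_1(t):\lambda]\,\mathtt e_t\,W[0:\varphi_1(t)]$.

Each $h(\Phi_t)$ then has length $(2r+2k-2)\lambda+\Delta=(K-1)\lambda+\Delta$, as required. In the first stretch, place $x_{g,0}$ in copy $g$ of $W$ and start $s^P$ in copy $k$. In the last stretch, place $x_{g,d}$ in copy $P+g$. The free variables cover the remaining gaps, all of which are nonempty. Hence $w\in L(\alpha)$, and Theorem 1 completes the proof. □

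## 4 Algorithms with Optimal Exponents

For each class we first solve the membership problem and then apply Lemma 2. In a membership problem we may assume that $m=|\alpha|\le n=|w|$.

*Data structures.* We build the suffix array of $w$ with constant-time longest common prefix (LCP) queries [10], and a wavelet tree over the suffix array [15]. Computing the Knuth–Morris–Pratt failure function of every suffix gives all values $\operatorname{per}(w[a:b])$. This preprocessing takes $O(n^2)$ time.

Suppose that a word $q$ is given as a concatenation of $t$ pieces, each a letter or a factor of $w$. A *search* finds its leftmost occurrence at or after a given position. This takes $O((t+1)\log n)$ time: binary search with LCP queries finds the suffix array interval of $q$, and a range successor query finds the occurrence.

*Repeated variables.* The first lemma shows that a known continuation with a large period nearly determines where a factor ends.

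**Lemma 4.** *Let $q$ be a word and $P\ge1$ an integer with $\operatorname{per}(q)\ge P$. For every position $s$ of $w$, we can compute with $O(1)$ searches a set $C(s,P,q)$ of at most nine positions, such that the following holds. If $v$ is nonempty, $\operatorname{per}(v)<2P$ and $vq$ occurs in $w$, then $v=w[s:b]$ for some $s$ and some $b\in C(s,P,q)$.*

*Proof.* The set contains

1. the occurrences of $q$ in the interval $(s,s+4P)$.

If $s+4P\le n$ and $p=\operatorname{per}(w[s:s+4P])<2P$, one LCP query finds the largest $e$ such that $w[s:e]$ has period $p$. We then add

2. the occurrences of $q$ in $(e-2p,e]$, and
3. if $|q|>p$, the occurrences of $q[0:p]$ in $(e-2p,e-p]$.

Items 1 and 2 contribute at most four positions each, by (P1). Item 3 contributes at most one, by (P3).

Let $vq$ occur at $a$. If $|v|<4P$, take $s=a$ and use item 1. Otherwise let $p=\operatorname{per}(v)$, and let $e$ be largest such that $w[a:e]$ has period $p$. Choose the least $t\ge0$ for which $b=a+|v|+tp$ satisfies $e-b<2p$, and put $s=a+tp$. Then $b\le e$ and $v=w[s:b]$. By (P2), the procedure for $s$ finds these same values $p$ and $e$.

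If $t=0$, item 2 contains $b$. If $t>0$, then $e-b\ge p$, and the $p$ letters after $b$ equal the $p$ letters after $a+|v|$. So $b$ belongs to item 2 if $|q|\le p$, and to item 3 otherwise. □

**Lemma 5.** *Let $\operatorname{lcp}(s)$ be the length of the longest common prefix of $w[s:n]$ and its predecessor in the suffix array. If a word $v$ is followed by two different letters in $w$, then $v=w[s:s+\operatorname{lcp}(s)]$ for some $s$.*

*Proof.* The suffixes that start with $v$ form an interval of the suffix array. They do not all share a prefix of length $|v|+1$, so neither do some two neighbours in this interval. □

**Theorem 4.** *Membership for $\mathrm{PAT}^{\mathrm r}_{\mathrm{var}\le k}$ is decidable in $O(mn^k\log^{k+1}n)$ time.*

*Proof.* Append a new letter $\#$ to both $\alpha$ and $w$. Given factors of $w$ as values of the repeated variables, we can test in $O(m\log n)$ time whether they extend to a match. To do so, split $\alpha$ at its free variables into blocks. Check the first block at position $0$. Place every later block at its leftmost occurrence that leaves at least one letter after the preceding block. This is the usual greedy test for regular patterns, and $\#$ ensures that the last block ends at the end of $w$.

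It remains to list few enough assignments. Suppose that $w\in L(\alpha)$, and fix a match $h$ that minimises the sum of the lengths of the images of the repeated variables. Number these variables $y_1,\dots,y_\kappa$, where $\kappa\le k$, so that the periods of $v_i=h(y_i)$ are nondecreasing. Let $P_i$ be the power of two with
$$P_i\le\operatorname{per}(v_i)<2P_i.$$
The *head* of $v_i$ is its shortest prefix whose smallest period is at least $P_i$. It can be found by binary search from $P_i$ and any position at which $v_i$ occurs, without knowing $|v_i|$.

*Claim 1.* There are positions $s_1,\dots,s_\kappa$ such that $v_i$ occurs at $s_i$ and the following holds. Given all pairs $(s_j,P_j)$ and the words $v_1,\dots,v_{i-1}$, we can list in $O(m\log n)$ time at most nine factors of $w$, one of which is $v_i$.

*Proof (Claim 1).* The *context* of an occurrence of $y_i$ is the longest factor of $\alpha$ that directly follows it and consists of constants and $y_1,\dots,y_{i-1}$. Its image under $h$ is a *context word*. The contexts of $y_i$ do not overlap, and the context words are known. We define $s_i$ in three cases. In each case it depends only on $h$ and the numbering, and $v_i$ occurs there. Thus all heads are known as well.

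*Case 1: some context is followed by a variable $y_j$ with $j\ge i$.* Take the leftmost such context, and let $q$ be its context word followed by the head of $v_j$. Then $v_iq$ occurs in $w$, and $\operatorname{per}(q)\ge P_j\ge P_i$ by (P1). Lemma 4 provides $s_i$ such that $v_i=w[s_i:b]$ for some $b\in C(s_i,P_i,q)$.

In the remaining cases, every context is followed by a free variable or ends the pattern. Let $c$ be the longest context word, breaking ties to the left.

*Case 2: some context word is not a prefix of $c$.* Let $c'$ be the leftmost such word, and let $\ell$ be the length of the longest common prefix of $c$ and $c'$. Then $v_i\,c[0:\ell]$ is followed by two different letters in $w$. Lemma 5 provides $s_i$ with
$$v_i=w[s_i:s_i+\operatorname{lcp}(s_i)-\ell].$$

*Case 3: all context words are prefixes of $c$.* Let $s_i$ be an occurrence of $v_ic$, and let $b>s_i$ be the least position at which $c$ occurs. We show that $v_i=w[s_i:b]$.

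Otherwise $v'=w[s_i:b]$ is a nonempty proper prefix of $v_i$, and $v'c$ is a prefix of $v_ic$. Hence $v'c'$ is a proper prefix of $v_ic'$ for every context word $c'$. In particular, no context word ends with the unique letter $\#$, so every context is followed by a free variable. Replace the image of $y_i$ by $v'$. After each context, prepend the letters that are no longer covered to the image of that free variable. The result is a match with a smaller sum of lengths, contrary to the choice of $h$.

For the running time, Cases 1 and 3 use $O(1)$ searches. To distinguish Cases 2 and 3 and find $\ell$, locate $c$ in $w$ and compare all context words with that occurrence, using $O(m)$ LCP queries. (Claim 1) □

The algorithm tries all orders of the repeated variables, all positions $s_i$, and all nondecreasing sequences of powers of two $P_i\le n$. For each choice it runs the procedure of Claim 1 for $i=1,\dots,\kappa$, abandoning any branch on which a required object does not exist or a value is empty. It tests the at most $9^k$ resulting assignments greedily. Only genuine matches are accepted, and Claim 1 guarantees that a match is found if one exists. There are $O((n\log n)^k)$ choices, each costing $O(m\log n)$ time. □

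**Theorem 5.** *A $\mathrm{PAT}^{\mathrm r}_{\mathrm{var}\le k}$-descriptive pattern can be computed in $O(m^3n^k\log^{k+1}n)$ time, where $n$ is the total length of the sample and $m$ the length of its shortest word.*

*Proof.* Use Theorem 4 for the $O(m^2)$ tests of Shinohara's algorithm, and note that $\sum_{w\in S}|w|^k\le n^k$. □

*Bounded scope coincidence degree.* We refine the dynamic programme of [4]. The delicate step is to advance a whole set of positions over a one-variable pattern.

**Lemma 6.** *Let $\gamma$ be a pattern of length at most $n$ that starts and ends with its only variable $x$. After $O(n^2)$ preprocessing, we can compute in $O(n\log n)$ time, for any set $A$ of positions, the set of all $b$ such that $w[a:b]\in L(\gamma)$ for some $a\in A$.*

*Proof.* The case $\gamma=x$ is trivial. Let $\gamma=xc_1x\cdots c_{q-1}x$ with $q\ge2$ and $c_j\in\Sigma^*$, and write $\gamma(v)$ for its image under $x\to v$. Fix a position $a$. Call $\ell\ge1$ *admissible* if $\gamma(w[a:a+\ell])$ occurs at $a$.

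*Claim 1.* Let $L\ge1$ be an integer, and let $\ell_1<\dots<\ell_t$ be the admissible lengths in $[L,3L/2]$, with $t\ge3$. Then $p=\operatorname{per}(w[a:a+L])\le L/2$. The lengths $\ell_1,\dots,\ell_{t-1}$ form an arithmetic progression with difference $p$, and the corresponding images of $\gamma$ have period $p$.

*Proof (Claim 1).* The word $w[a:a+L]$ occurs at all positions $a+\ell_i+|c_1|$, which differ by at most $L/2$. So $p\le L/2$, and the $\ell_i$ are congruent modulo $p$ by (P2). These occurrences overlap by at least $p$ letters. Their maximal extensions to the right with period $p$ therefore end at a common position $e$.

Let $\mu$ be the length of the longest prefix of $w[a:n]$ with period $p$. If $\ell_i>\mu$, the second copy of $x$ shows that $e=a+\ell_i+|c_1|+\mu$. This holds for at most one $i$. Hence $v_i=w[a:a+\ell_i]$ has period $p$ for all $i<t$. These words share their prefix $u$ and their suffix $u'$ of length $p$.

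For $i<t$, the word $\gamma(v_i)$ has period $p$ if and only if every $u'c_ju$ does. Suppose that $j$ is the least index for which this fails. Then the longest prefix of $\gamma(v_i)$ with period $p$ is proper and has length $j\ell_i+D$, where $D$ does not depend on $i$. This length must equal $\mu$ for both $i=1$ and $i=2$, which is impossible.

So every $u'c_ju$ has period $p$. Let $\ell\equiv\ell_1\pmod p$ with $\ell_1\le\ell\le\ell_{t-1}$. Then $\gamma(w[a:a+\ell])$ has period $p$ and starts with $u$. It is therefore a prefix of $\gamma(v_{t-1})$, and $\ell$ is admissible. (Claim 1) □

Cover the lengths $1,\dots,n$ by $O(\log n)$ intervals $[L,3L/2]$. By Claim 1, the ends of the matches starting at $a$ consist of $O(\log n)$ single positions and $O(\log n)$ progressions. Each progression has difference $qp$ for its period $p$. By (P2), each of its members $b$ gives a pair $(b,p)$ as in (P4).

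Arrange the $O(n\log n)$ pairs of (P4) in lists, placing $(b+qp,p)$ directly after $(b,p)$ whenever both are present. Every progression is then an interval of a list. To answer a query, place the marks $+1$ and $-1$ at the ends of the intervals belonging to the positions $a\in A$. Prefix sums along the lists give their union, to which we add the single positions. This takes $O(n\log n)$ time.

For the preprocessing, an admissible length is at most $n/q$ and can be verified with $O(q)$ LCP queries, once the $c_j$ have been located in $w$. So all admissible lengths, and then all lists and intervals, are found in $O(n^2)$ time. □

Let $\alpha\in\mathrm{PAT}_{\mathrm{scd}\le k}$. For a position $i$ of $\alpha$, let $O_i(\alpha)$, or simply $O_i$, be the set of variables that occur on both sides of $i$. Then $|O_i|\le k$. Call $i$ *light* if $|O_i|\le k-1$. The positions $0$ and $|\alpha|$ are light. So is the position just before the first occurrence of any variable, since that occurrence lies in its own scope and in the scopes of all variables of $O_i$.

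For light $i$, the *table* $T_i$ is the set of pairs $(b,h|_{O_i})$ over all substitutions $h$ with $h(\alpha[0:i])=w[0:b]$. We name each factor of $w$ by its length and its leftmost occurrence, and compute all names once in $O(n^3)$ time. Then $T_i$ is a Boolean array of size $O(n^{2|O_i|+1})$.

**Lemma 7.** *If $i<j$ are consecutive light positions, then $T_j$ can be computed from $T_i$ in $O(n^{2k-1}\log n)$ time.*

*Proof.* Let $\delta=\alpha[i:j]$. All its variables belong to $O_i$, except that its first symbol may be a new variable $x$. Thus $T_j$ is obtained by extending the entries of $T_i$ over $\delta$ and keeping the values of $O_j$.

If there is no new variable, then $j=i+1$ and each entry has at most one extension. If there is one and $|O_i|\le k-2$, then again $j=i+1$, and we try all lengths of $x$ for every entry. Both cases are within the bound. So assume that $x$ is new and $|O_i|=k-1$.

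Suppose first that $\delta$ contains some $y\in O_i$. We enumerate

- the position of $w$ where the image of $\delta$ starts,
- the lengths of the $k$ variables in $O_i\cup\{x\}$, and
- a starting position in $w$ for each of the $k-2$ variables in $O_i\setminus\{y\}$.

These $2k-1$ numbers also determine the values of $x$ and $y$, which are read from $w$ at their first occurrences in $\delta$. We look up the entry in $T_i$ and verify the image of $\delta$. If $\delta$ has $t$ occurrences of variables, verification takes $O(t)$ time, once its constant factors have been located in $w$. Some variable occurs at least $t/k$ times, so only $kn/t$ lengths need to be tried for it. The total time is $O(n^{2k-1})$.

Otherwise $x$ is the only variable of $\delta$. Then $O_j\supseteq O_i$, so $O_j=O_i$, and $\delta$ ends with the last occurrence of $x$. Preprocess $\delta$ by Lemma 6. For each of the $O(n^{2k-2})$ assignments to $O_i$, one query advances the associated set of positions. □

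**Theorem 6.** *Membership for $\mathrm{PAT}_{\mathrm{scd}\le k}$ is decidable in $O(mn^{2k-1}\log n)$ time.*

*Proof.* Start from $T_0=\{(0,\emptyset)\}$, apply Lemma 7 at most $m$ times, and check whether $(n,\emptyset)\in T_m$. □

Using Theorem 6 directly in Shinohara's algorithm would give a factor $m^3$. The tests, however, share most of their tables.

**Theorem 7.** *A $\mathrm{PAT}_{\mathrm{scd}\le k}$-descriptive pattern can be computed in $O(m^2n^{2k-1}\log n)$ time, where $n$ is the total length of the sample and $m$ the length of its shortest word.*

*Proof.* Fix $w\in S$ and consider the test of $\sigma$ in step $i$. Put $\rho=\pi_{i-1}\sigma$, and reject if $\rho\notin\mathrm{PAT}_{\mathrm{scd}\le k}$. Otherwise compute the last table of $\rho$. For $i<m$, the word $w$ passes if this table contains a position $b\le|w|-(m-i)$. For $i=m$, it passes if the table contains $|w|$.

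For $t<i$, the table of $\rho$ at $t$ depends only on the prefix $\pi_t$, which never changes again, and on the set $O_t(\rho)$. We store it under the key $(t,O_t(\rho))$ and compute it only once.

The set $O_t(\rho)$ consists of $O_t(\pi_{i-1})$ and possibly $\sigma$. For fixed $t$, the sets $O_t(\pi_{i-1})$ grow with $i$ and have at most $k$ elements, so they take at most $k+1$ values. Hence there are at most $(k+1)(m+1)$ keys for each $t$. Including the last table of each test, Lemma 7 is applied $O(m^2)$ times.

Computing and looking up the keys costs $O(m\log m)$ per test, which is dominated by the cost of its last table. Summing over $w\in S$ gives the bound, and Lemma 2 gives correctness. □

## 5 Consequences for the Inference of Pattern Languages

Every word belongs to only finitely many pattern languages. By Angluin [2], the following learner therefore identifies the languages of either class from positive data. It keeps its hypothesis as long as the new word belongs to its language. Otherwise it outputs a descriptive pattern for all words seen so far.

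**Corollary 1.** *The languages of $\mathrm{PAT}^{\mathrm r}_{\mathrm{var}\le k}$ and of $\mathrm{PAT}_{\mathrm{scd}\le k}$ can be inferred from positive data, with every hypothesis descriptive of the current sample, in update time $O(m^3n^k\log^{k+1}n)$ and $O(m^2n^{2k-1}\log n)$, respectively.*

The first learner also identifies all languages of patterns with at most $k$ variables, so it speeds up the learner proposed for them in [4]. Its hypotheses may contain additional free variables. Whether descriptive patterns with at most $k$ variables in total can be found in polynomial time is not settled here.

Finally, our lower bounds use an alphabet that grows with the input, as does the reduction in [4]. They concern membership and descriptive patterns, and do not apply to learners that avoid both, such as that of Lange and Wiehagen [13].
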